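# Approximate efficiency in non-Euclidean constrained location problems

Claude

*Autonomous unpublished manuscript*

#### Abstract

For Euclidean distances, the efficient locations in a closed convex set $S$ are obtained by projecting the convex hull of the demand points onto $S$. We determine how much of this survives for other norms. For any norm on $\mathbb R^n$, $n\ge2$, and at most $m$ demand points, the projected hull approximates the efficient set within a factor $3-2/\min\{m,n-1\}$ on the distances. The rectilinear norm shows that this factor cannot be lowered. For the $l_p$-metrics, $1<p<\infty$, the best factor independent of $n$ and $m$ is the sharp $L_p$ constant of the three-step martingale transform with multipliers $1,0,1$. This constant is the same for conjugate exponents, is $1+\Theta((p-2)^2)$ near $p=2$, and tends to $3$ as $p\to1$ or $p\to\infty$. For $p\ne2$ it exceeds the best factor for the unconstrained problem. The same factors are sharp for Weber problems.

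efficiency; location theory; Weber problems; $l_p$-metrics

## 1. The model

Let $A\subset\mathbb R^n$, $n\ge2$, consist of $m\ge1$ demand points, let $S\subseteq\mathbb R^n$ be a nonempty closed convex set of feasible sites, and let $d(x,y)=\|x-y\|$ for some norm. We consider the multiobjective problem

$$\operatorname{MOP}(A,S):\quad \min_{x\in S}\,(d(x,a):a\in A).$$

Its efficient set $E(A,S)$ consists of the feasible points from which no feasible move reduces one distance without increasing another. We write $H(A)$ for the convex hull of $A$, $\operatorname{proj}_S(z)$ for the set of points of $S$ closest to $z$, and $\operatorname{proj}_SZ$ for the union of these sets over $z\in Z$. The simplex of weights $w_a\ge0$ with $\sum_{a\in A}w_a=1$ is denoted by $W$.

For the Euclidean norm, Carrizosa, Conde, Fernandez and Puerto (1993) proved that

$$E(A,S)=\operatorname{proj}_SH(A),\tag{1}$$

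and gave a similar description of the solutions to Weber problems. They extended both results to ellipsoidal norms and left the $l_p$-metrics open. Auger et al. (2026) give a variant in which each demand point has its own ellipsoidal norm.

In the plane, (1) holds for every strictly convex norm (Carrizosa and Plastria, 1996), and a version for weakly efficient points holds for every norm (Ndiaye and Michelot, 1998). For $n\ge3$, every nonellipsoidal norm violates (1) for some $A$, even with $S=\mathbb R^n$, because some Weber problem has no solution in $H(A)$ (Durier, 1994; see Martini, Swanepoel and Weiss, 2002, Theorem 3.25).

These results decide whether the formula is exact. To measure how far it is from being exact, call a set $Y\subseteq S$

- *$\alpha$-dominating* if for every $x\in S$ there is $y\in Y$ with $d(y,a)\le\alpha\,d(x,a)$ for all $a\in A$;
- *$\alpha$-efficient* if for every $x\in S$ and every $y\in Y$ there is $a\in A$ with $d(y,a)\le\alpha\,d(x,a)$;
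- an *$\alpha$-approximation* if it is both.

The first notion is the approximate Pareto set of Papadimitriou and Yannakakis (2000). For a strictly convex norm, the only $1$-approximation is $E(A,S)$.

The set $\operatorname{proj}_SH(A)$ is always $3$-dominating. Indeed, if $z$ is a point of $H(A)$ closest to $x$ and $y\in\operatorname{proj}_S(z)$, then

$$d(y,a)\le d(y,z)+d(z,x)+d(x,a)\le3d(x,a).$$

We know of no sharper published bound for the constrained problem with $n\ge3$ and a nonellipsoidal norm. Theorem 1 gives the best factor over all norms for each $n$ and $m$. Theorem 3 gives, for each $1<p<\infty$, the best factor for the $l_p$-metric that is independent of $n$ and $m$. The planar form of (1) is the case $n=2$ of the first, and the Euclidean form is the case $p=2$ of the second.

The lower bounds in these two theorems share a pattern. Say that $(A,S)$ *refutes* $\alpha$ if some $x\in S$ is at the same distance $\rho>0$ from all demand points, while

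$$\frac1m\sum_{a\in A}d(y,a)>\alpha\rho\quad\text{for all }y\in\operatorname{proj}_SH(A),$$

and some $\bar y\in\operatorname{proj}_SH(A)$ has $d(\bar y,a)>\alpha\rho$ for all $a\in A$. The projected hull is then neither $\alpha$-dominating nor $\alpha$-efficient.

## 2. Efficient points

**Lemma 1.** *Let the norm be strictly convex. If $\operatorname{proj}_SH(B)$ is $\alpha$-efficient for $\operatorname{MOP}(B,S)$ for every nonempty $B\subseteq A$, then $\operatorname{proj}_SH(A)$ is $\alpha$-dominating for $\operatorname{MOP}(A,S)$.*

**Proof.** The projection is single-valued and continuous. Fix $x\in S$, put $y(w)=\operatorname{proj}_S(\sum_a w_aa)$, and consider the closed sets

$$W_a=\{w\in W: d(y(w),a)\le\alpha\,d(x,a)\}.$$

By hypothesis, the face of $W$ formed by the weights supported on $B$ is covered by the sets $W_a$, $a\in B$. By the lemma of Knaster, Kuratowski and Mazurkiewicz (1929), closed sets with this covering property have a common point $w$. Then $y(w)$ is the required point. ∎

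**Lemma 2.** *Let $z=\sum_{j=1}^kw_jb_j$, where $b_j\in\mathbb R^n$, $w_j\ge0$ and $\sum_jw_j\le1$.*

(i) *For some $j$, $\|z-b_j\|+\|z\|\le(3-2/k)\|b_j\|$.*

(ii) *If $k\ge2$, then for some $j$, $\|z-b_j\|\le(2-2/k)\|b_j\|$.*

**Proof.** Put $r_j=\|b_j\|$ and $R=\sum_jw_jr_j$. The triangle inequality gives

$$\|z\|\le R,\qquad \|z-b_j\|\le(1-2w_j)r_j+R.\tag{2}$$

Let $c=1$ for (i) and $c=2$ for (ii), so that $c\le k$. By (2), it suffices to find $j$ with

$$R\le(1-c/k+cw_j)\,r_j.$$

Suppose there is none. Then $R>0$ and, summing over the indices with $w_j>0$,

$$1=\sum_j\frac{w_jr_j}{R}<\sum_j\frac{w_j}{1-c/k+cw_j}\le\sum_j\Big(\frac c{k^2}+\Big(1-\frac ck\Big)w_j\Big)\le1.$$

The middle inequality bounds a concave function of $w_j$ by its tangent at $1/k$. This is a contradiction. ∎

The constant in (ii) is familiar from Bohnenblust's (1938) bound for projections onto hyperplanes.

**Theorem 1.** *Let $k=\min\{m,n-1\}$. For any norm on $\mathbb R^n$, the set $\operatorname{proj}_SH(A)$ is a $(3-2/k)$-approximation. For the $l_1$-norm on $\mathbb R^n$, every $\alpha<3-2/k$ is refuted by an instance with $k$ demand points in which $S$ is a half-space.*

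**Proof.** We first prove $(3-2/k)$-efficiency. Let $z\in H(A)$, $y\in\operatorname{proj}_S(z)$ and $x\in S$. After a translation, $x=0$.

Every point $z_t=y+t(z-y)$, $t\ge0$, has $y$ as a closest point in $S$. For $t\le1$ this follows from the triangle inequality. For $t>1$ and $s\in S$, convexity of $S$ gives

$$\|z_t-s\|=t\,\big\|z-\big(y+(s-y)/t\big)\big\|\ge t\|z-y\|=\|z_t-y\|.$$

As $0\in S$, we get $\|z_t-y\|\le\|z_t\|$, and so

$$\|y-a\|\le\|z_t-a\|+\|z_t\|\qquad(t\ge0,\ a\in A).\tag{3}$$

Consider the linear program in the variables $w_a$ and $t$,

$$\min\sum_{a\in A}w_a\quad\text{subject to}\quad\sum_{a\in A}w_aa-t(z-y)=y,\quad w\ge0,\quad t\ge0.$$

It is bounded below, and it has a feasible solution with $t=1$ and value $1$. It has $n$ equations, so a basic optimal solution $(w,t)$ has at most $n$ nonzero entries. For this solution, $z_t=\sum_aw_aa$ and $\sum_aw_a\le1$. Let $B$ be the support of $w$, or any one-point subset of $A$ if $w=0$.

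If $|B|\le k$, then (3) and Lemma 2(i) give $a\in B$ with $\|y-a\|\le(3-2/k)\|a\|$.

If $|B|>k$, then $k=n-1$, $|B|=n$ and $t=0$. Hence $y=\sum_aw_aa$, and Lemma 2(ii) gives $a\in B$ with

$$\|y-a\|\le\Big(2-\frac2n\Big)\|a\|\le\Big(3-\frac2{n-1}\Big)\|a\|.$$

This proves $(3-2/k)$-efficiency, for $A$ and likewise for its nonempty subsets.

For a strictly convex norm, domination now follows from Lemma 1. For an arbitrary norm, fix $x\in S$ and apply this to the strictly convex norms $\|\cdot\|+\|\cdot\|_2/j$, $j=1,2,\dots$. We obtain bounded sequences of points $z_j\in H(A)$ and of their projections $y_j$. Any cluster point $(z,y)$ satisfies $y\in\operatorname{proj}_S(z)$ and $d(y,a)\le(3-2/k)d(x,a)$ for all $a$.

For the lower bound, take the $l_1$-norm, $0<\theta<1$, and

$$A=\{e_1,\dots,e_k\},\qquad S=\{x:\theta(x_1+\dots+x_k)+x_n\le0\},$$

where the $e_j$ are the unit vectors. A point $z=\sum_jw_je_j$ of $H(A)$ violates the constraint by $\theta$. Since $\theta<1$, its only closest feasible point is $y=z-\theta e_n$, and

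$$d(y,e_j)=2(1-w_j)+\theta.$$

These $k$ distances always have average $2-2/k+\theta$, and they are all equal when $w_j=1/k$. The feasible point $0$ is at distance $1$ from each $e_j$. So the instance refutes $\alpha$ when $\theta$ is close to $1$. ∎

One might hope to do better by projecting the unconstrained efficient set, or some other set, in place of $H(A)$. In $\mathbb R^3$, where Theorem 1 gives the factor $2$, no choice improves the worst case.

**Theorem 2.** *Let $A=\{e_1,e_2\}$ in $\mathbb R^3$ with the $l_1$-norm, and let $Z\subseteq\mathbb R^3$ be arbitrary. If $\operatorname{proj}_SZ$ is $\alpha$-dominating and $\beta$-efficient for every plane $S$, then $\alpha+\beta\ge4$.*

**Proof.** Fix $0<\theta<1$ and consider the planes

$$S_1:\ \theta(x_1+x_2)+x_3=0,\qquad S_2:\ \theta(x_1+x_2-2)+x_3=0.$$

Projection onto either plane changes only the third coordinate. The points $0\in S_1$ and $e_1+e_2\in S_2$ are at distance $1$ from both demand points.

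For $z\in Z$, let $d_i$ be the distance from $(z_1,z_2,0)$ to $e_i$, so that $d_1+d_2\ge2$. Domination on $S_1$ provides $z\in Z$ with

$$\max(d_1,d_2)+\theta|z_1+z_2|\le\alpha.$$

For the same $z$, efficiency on $S_2$ requires

$$\min(d_1,d_2)+\theta|2-z_1-z_2|\le\beta.$$

Adding gives $\alpha+\beta\ge2+2\theta$. Let $\theta\to1$. ∎

## 3. The $l_p$-metrics

In this section $1<p<\infty$, $1/p+1/q=1$ and $J(t)=\operatorname{sgn}(t)|t|^{p-1}$. Given a finite probability space and a partition $\mathcal F$ of it into blocks, define

$$Tf=f-\mathbb E(f\mid\mathcal F)+\mathbb Ef,\qquad \alpha_p=\sup\frac{\|Tf\|_p}{\|f\|_p}.$$

The supremum is over all such spaces and partitions and all real $f\ne0$. Clearly $1\le\alpha_p\le3$.

The operator $T$ multiplies the three differences of the martingale $\mathbb Ef,\ \mathbb E(f\mid\mathcal F),\ f$ by $1,0,1$. For arbitrarily many steps, the sharp constant for multipliers $0$ and $1$ is due to Choi (1992) and is unbounded in $p$. For two steps, Franchetti (1990) showed that the supremum of $\|f-\mathbb Ef\|_p/\|f\|_p$ is

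$$C_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q};\tag{4}$$

see also Móri (2009). For $0<t<1$, the expression in (4) is the norm of $f\mapsto f-\mathbb Ef$ on two points with probabilities $t$ and $1-t$.

The next lemma, in the spirit of Burkholder's (1984) method of concave majorants, describes $\alpha_p$ by an inequality in one real variable.

**Lemma 3.** *For $K>1$, the following statements are equivalent:*

(i) $K\ge\alpha_p^p$.

(ii) *There are $\lambda>0$ and a concave function $U:\mathbb R\to\mathbb R$ such that*

$$|t|^p-K|t-1|^p\le U(t)\le\lambda J(t)\quad\text{for all }t\in\mathbb R.$$

(iii) *There is $\lambda>0$ such that, for every finitely valued random variable $g$ and every $s\in\mathbb R$,*

$$\mathbb E|g|^p-K\,\mathbb E|g-s|^p\le\lambda J(\mathbb Eg)\,s.$$

**Proof.** Write $u(t)=|t|^p-K|t-1|^p$.

(i) ⇒ (ii). Let $U(t)$ be the supremum of $\mathbb Eu(G)$ over finitely valued $G$ with mean $t$. Since $K>1$, $u$ is bounded above. So $U$ is finite and concave, and $U\ge u$.

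Take $r,r'>0$ and variables $G,G'$ with means $r$ and $-r'$. Form a space with two blocks of probabilities $r/(r+r')$ and $r'/(r+r')$. On the first block put $s=1/r$ and $f=s(G-1)$. On the second put $s=-1/r'$ and $f=s(G'-1)$. Then $\mathbb Es=0$, $\mathbb E(f\mid\mathcal F)=1-s$ and $Tf=f+s$. The inequality $\|Tf\|_p^p\le K\|f\|_p^p$ becomes

$$r^{1-p}\,\mathbb Eu(G)+(r')^{1-p}\,\mathbb Eu(G')\le0.$$

Hence $r^{1-p}U(r)\le-(r')^{1-p}U(-r')$ for all $r,r'>0$. The number $\lambda=\sup_{r>0}r^{1-p}U(r)$ is therefore finite, and $\lambda\ge u(1)=1$. It satisfies $U(t)\le\lambda J(t)$ for $t\neq0$, and by continuity also for $t=0$.

(ii) ⇒ (iii). The case $s=0$ is clear. Otherwise, by Jensen's inequality, the left side of (iii) is

$$|s|^p\,\mathbb Eu(g/s)\le|s|^pU(\mathbb Eg/s)\le\lambda|s|^pJ(\mathbb Eg/s)=\lambda J(\mathbb Eg)\,s.$$

(iii) ⇒ (i). Apply (iii) on each block, with $g=Tf$ and $s=\mathbb Ef-\mathbb E(f\mid\mathcal F)$. Here $g-s=f$, and $g$ has mean $\mathbb Ef$ on every block. Averaging over the blocks gives

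$$\|Tf\|_p^p-K\|f\|_p^p\le\lambda J(\mathbb Ef)\,\mathbb Es=0.\qquad∎$$

**Theorem 3.** *For the $l_p$-metric, $1<p<\infty$, the set $\operatorname{proj}_SH(A)$ is an $\alpha_p$-approximation. Every $\alpha<\alpha_p$ is refuted, for suitable $n$ and $m$, by an instance in which $S$ is a half-space. For the unconstrained problem $S=\mathbb R^n$, the best factor independent of $n$ and $m$ is $C_p$.*

**Proof.** Let $w\in W$, $z=\sum_aw_aa$, $y=\operatorname{proj}_S(z)$, $x\in S$ and $K>\alpha_p^p$. Draw $a\in A$ with probability $w_a$, and apply Lemma 3(iii) to $g=a_i-y_i$ and $s=x_i-y_i$. Summing over the coordinates gives

$$\sum_{a\in A}w_a\big(d(y,a)^p-K\,d(x,a)^p\big)\le\lambda\sum_{i=1}^nJ(z_i-y_i)(x_i-y_i).$$

The right side is nonpositive, by the first-order condition for $y$ to minimize $\|z-\cdot\|_p^p$ over $S$. Letting $K$ decrease to $\alpha_p^p$, we obtain

$$\sum_{a\in A}w_a\,d(y,a)^p\le\alpha_p^p\sum_{a\in A}w_a\,d(x,a)^p.\tag{5}$$

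So $d(y,a)\le\alpha_p\,d(x,a)$ for some $a$. This proves $\alpha_p$-efficiency for every demand set, and Lemma 1 gives $\alpha_p$-domination.

Now let $\alpha<\alpha_p$. Choose a finite space $\Omega$, a partition $\mathcal F$ and a function $f$ with $\|Tf\|_p>\alpha\|f\|_p$. By making the conditional probabilities rational and splitting points, we may assume that every block consists of $N$ equally likely points. Changing the sign of $f$ if necessary, we may also assume $c=\mathbb Ef\ge0$.

Scaling the coordinates identifies $L_p(\Omega)$ isometrically with $\mathbb R^{|\Omega|}$ under the $l_p$-norm. Let $\sigma$ be the isometry that shifts the points of every block cyclically, and put

$$A=\{\sigma^jf:0\le j<N\},\qquad S=\{x:\mathbb Ex\le0\}.$$

The feasible point $0$ is at distance $\rho=\|f\|_p$ from every demand point.

Every $z\in H(A)$ has mean $c$. Since $\|v\|_p\ge|\mathbb Ev|$, with equality only for constant $v$, the projection of $z$ is $y=z-c$. The average of the $N$ shifts of $y$ does not depend on $z$. It equals

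$$\bar y=\mathbb E(f\mid\mathcal F)-c,$$

which is the projection of the centroid of $A$. As $\bar y$ is fixed by $\sigma$ and $f-\bar y=Tf$, we have $d(\bar y,a)=\|Tf\|_p>\alpha\rho$ for all $a\in A$. Each point of $A$ occurs equally often among the $\sigma^jf$, so every $y\in\operatorname{proj}_SH(A)$ satisfies

$$\frac1m\sum_{a\in A}d(y,a)=\frac1N\sum_{j=0}^{N-1}\|f-\sigma^{-j}y\|_p\ge\|f-\bar y\|_p>\alpha\rho.$$

Thus $(A,S)$ refutes $\alpha$.

If $S=\mathbb R^n$, then $y=z$. The definition of $C_p$, applied to each variable $a_i-x_i$, gives (5) with $C_p$ in place of $\alpha_p$. Conversely, if $\|f-\mathbb Ef\|_p>\alpha\|f\|_p$, the same cyclic construction with one block, no constraint and $\bar y=\mathbb Ef$ refutes $\alpha$. ∎

**Theorem 4.** *The constants $\alpha_p$, $1<p<\infty$, have the following properties.*

(i) $\alpha_p=\alpha_q$ *and* $\alpha_2=1$.

(ii) $1<C_p<\alpha_p\le1+C_p<3$ *for* $p\ne2$.

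(iii) $\alpha_p\to3$ *as* $p\to1$ *and as* $p\to\infty$.

(iv) $\alpha_p=1+\Theta((p-2)^2)$ *as* $p\to2$.

**Proof.** (i) The operator $P=I-T=\mathbb E(\cdot\mid\mathcal F)-\mathbb E$ is an orthogonal projection in $L_2$, hence so is $T$. This gives $\alpha_2=1$. Since $T$ is self-adjoint, it has the same norm on $L_p$ and $L_q$.

(ii) Let $h$ have mean $0$ and variance $1$ on two points with probabilities $1/3$ and $2/3$. On this space $f-\mathbb Ef=\mathbb E(fh)h$, so $C_p\ge\|h\|_p\|h\|_q$. As a function of $1/p$, the logarithm of this product is symmetric about $1/2$ and vanishes there. Its second derivative is positive, because $|h|$ is not constant. Hence $C_p>1$ for $p\ne2$, and for some $c_0>0$,

$$C_p\ge1+c_0(p-2)^2\quad\text{for }p\text{ near }2.\tag{6}$$

Applying the definition of $C_p$ on each block gives $\|f-\mathbb E(f\mid\mathcal F)\|_p\le C_p\|f\|_p$, so $\alpha_p\le1+C_p$.

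Since $C_p=C_q$ and $\alpha_p=\alpha_q$, we may assume $p>2$ for the remaining inequalities. Then (4) gives $C_p\le2^{1/q}<2$.

The maximum in (4) is attained with $0<t<1$, so some two-valued $f$ has $\|f-\mathbb Ef\|_p=C_p\|f\|_p$. As $C_p>1$, its mean is nonzero, and we scale it to have $\mathbb Ef=-1$. Put $G=f+1$ and $K=C_p^p$. With $u$ as in Lemma 3, we have $\mathbb EG=0$ and $\mathbb Eu(G)=0$. Any concave $U\ge u$ therefore has $U(0)\ge0$ and $U(1)\ge1$, so $U(t)\ge t$ on $[0,1]$. This is incompatible with $U(t)\le\lambda t^{p-1}$ for small $t>0$. By Lemma 3, $C_p<\alpha_p$.

(iii) Take the uniform $N\times N$ grid with its rows as blocks, and let $f$ be the indicator of one point. Then $\|Tf\|_1/\|f\|_1=3-4/N+2/N^2$. Let $p\to1$ and then $N\to\infty$, and use (i) for $p\to\infty$.

(iv) The lower bound follows from (6) and (ii). For the upper bound, we may assume $p<2$. We use the Schwarz lemma as in the commutator estimate of Iwaniec and Sbordone (1994).

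Write $f=g+v$, with $g=Tf$ and $v=Pf$. We may assume $\|g\|_p=1$ and $v\ne0$. Put $\hat v=v/\|v\|_p$. On the strip $0<\operatorname{Re}\zeta<1$, define the holomorphic function

$$F(\zeta)=\mathbb E\Big[P\big(\operatorname{sgn}(g)|g|^{p\zeta}\big)\cdot\operatorname{sgn}(\hat v)|\hat v|^{p(1-\zeta)}\Big].$$

The operator $P$ has norm at most $2$ on every $L_r$, so Hölder's inequality gives $|F|\le2$. Since $Pg=0$ and $P\hat v=\hat v$,

$$F(1/p)=0,\qquad F(1/q)=\mathbb E[J(g)\hat v].$$

The function $\sin\frac\pi2(\zeta-\frac1p)\big/\sin\frac\pi2(\zeta+\frac1p)$ maps the strip conformally onto the unit disc and vanishes at $1/p$. The Schwarz lemma therefore gives

$$|\mathbb E[J(g)\hat v]|\le2|\cos(\pi/p)|.$$

For $1<p\le2$, the function $t\mapsto\|g+tv\|_p^2-(p-1)t^2\|v\|_p^2$ is convex (Ball, Carlen and Lieb, 1994). Comparing its value at $1$ with its tangent at $0$ yields

$$\|f\|_p^2\ge1-4|\cos(\pi/p)|\,\|v\|_p+(p-1)\|v\|_p^2\ge1-\frac{4\cos^2(\pi/p)}{p-1}.$$

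Hence $\alpha_p^{-2}\ge1-4\cos^2(\pi/p)/(p-1)=1-O((p-2)^2)$. ∎

**Example.** Lemma 3 allows $\alpha_4=\alpha_{4/3}$ to be computed by hand. Let $3\le K\le3.1$, $\delta=1/(K-1)$ and $D=3K^2-6K-1$. Then

$$t^4-K(t-1)^4=L(t)-(K-1)\big((t-K\delta)^2-3K\delta^2\big)^2,$$

where $L(t)=K\delta^2\big(4(K+1)t-D\delta\big)$. The least concave majorant of this quartic equals $L$ between the nonnegative points $\delta(K\pm\sqrt{3K})$, and equals the quartic elsewhere.

The maximum of $L(t)/t^3$ over $t>0$ is attained between these points, at $t=3D\delta/(8(K+1))$. Its value is

$$\lambda(K)=\frac{256K(K+1)^3}{27D^2}.$$

For negative $t$, substitute $t=-1/s$. Lemma 3 then shows that $K\ge\alpha_4^4$ iff

$$\lambda(K)\,s\le K(1+s)^4-1\quad\text{for all }s>0.$$

For $K=3.05$ we have $\lambda(K)>25.9$, and the inequality fails at $s=0.28$. For $K=3.06$ we have $\lambda(K)<25.5$, while the tangent to the convex right side at $s=0.28$ has slope above $25.6$ and a positive intercept. So the inequality holds, and

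$$1.321<\alpha_4<1.323.$$

Without constraints, the factor is $C_4\approx1.212$.

## 4. Properly efficient points

The properly efficient points are the solutions to the Weber problems $\min_{x\in S}F_w(x)$, where $F_w(x)=\sum_aw_ad(x,a)$ and all weights are positive. The factors found above also govern these problems.

**Theorem 5.** *Let $\alpha=3-2/\min\{m,n-1\}$ for an arbitrary norm, or $\alpha=\alpha_p$ for the $l_p$-metric with $1<p<\infty$.*

(i) *For every $w\in W$ there is $y\in\operatorname{proj}_SH(A)$ with $F_w(y)\le\alpha\min_SF_w$.*

(ii) *For every $y\in\operatorname{proj}_SH(A)$ there is $w\in W$ with $F_w(y)\le\alpha\min_SF_w$. The weights can be taken positive if $\alpha$ is replaced by any larger number.*

*In both statements, the first factor is best possible over all norms on $\mathbb R^n$ and all sets of at most $m$ demand points. The second is best possible among factors independent of $n$ and $m$.*

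**Proof.** For (i), apply $\alpha$-domination to a minimizer of $F_w$ over $S$.

For (ii), $\alpha$-efficiency says that the convex system $\alpha\,d(x,a)-d(y,a)<0$, $a\in A$, has no solution $x\in S$. We argue as Carrizosa et al. (1993) do. By the generalized Gordan theorem (Mangasarian, 1969, Theorem 4.2.3), some convex combination of these functions is nonnegative on $S$. Its coefficients are the required $w$.

If $\min_SF_w>0$, mixing $w$ with a small multiple of the equal weights increases the factor arbitrarily little. If $\min_SF_w=0$, then $F_w(y)=0$, so $y\in A\cap S$. By the triangle inequality, $y$ is then optimal for any positive weights in $W$ with $w_y\ge1/2$.

Finally, an instance that refutes a smaller factor violates (i) for equal weights and violates (ii) at $\bar y$. Theorems 1 and 3 provide such instances. ∎

For equal weights, a single projection achieves the factor $3-2/m$. In the worst case over norms, no point chosen without knowing $S$ does better, not even an unconstrained Weber point. The upper bound is essentially the computation for random dictatorship in metric voting (Anshelevich and Postl, 2017).

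**Theorem 6.** *Let $F(x)=\frac1m\sum_ad(x,a)$.*

(i) *For any norm, every projection $y$ of the centroid of $A$ onto $S$ satisfies $F(y)\le(3-2/m)\min_SF$.*

(ii) *For $m\ge2$, there are a norm on $\mathbb R^{2m}$ and $m$ demand points with the following property. For every point $z$ and every $\alpha<3-2/m$, there is a segment $S$ on which $z$ has a unique projection $y$, and $F(y)>\alpha\min_SF$.*

**Proof.** (i) Place a minimizer of $F$ over $S$ at the origin, and let $z$ be the centroid. By (3), and by (2) with $w_j=1/m$,

$$\|y-a\|\le(1-2/m)\|a\|+2F(0).$$

Average over $a$.

(ii) Work in the $2m$-dimensional affine space of triples $(\mu,\nu,\tau)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ with $\sum_i\mu_i+\sum_i\nu_i=1$. Measure distances by the norm

$$\max\{\|\mu\|_1,\|\nu\|_1\}+|\tau|.$$

Take the demand points $a_i=(e_i,0,0)$. Each point $x_j=(0,e_j,0)$ has $F(x_j)=1$.

Given $z=(\mu,\nu,\tau)$, put $z_0=(\mu,\nu,0)$. We have $\|\mu-e_i\|_1\ge\|\mu\|_1+1-2|\mu_i|$, and similarly for $\nu$. Therefore

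$$F(z_0)\ge1+\Big(1-\frac2m\Big)\|\mu\|_1,\qquad \Delta:=\max_jd(z_0,x_j)\ge1+\Big(1-\frac2m\Big)\|\nu\|_1.$$

Since $\|\mu\|_1+\|\nu\|_1\ge1$, it follows that $F(z_0)+\Delta\ge3-2/m$.

Choose $j$ with $d(z_0,x_j)=\Delta$, and $0<\theta<1$ with $F(z_0)+\theta\Delta>\alpha$. Let $S$ be the segment from $y=(\mu,\nu,\theta\Delta)$ to $x_j$. For $0<t\le1$,

$$d\big(z,(1-t)y+tx_j\big)=t\Delta+|(1-t)\theta\Delta-\tau|>|\theta\Delta-\tau|=d(z,y).$$

So $y$ is the unique projection of $z$. Finally, $F(y)=F(z_0)+\theta\Delta>\alpha$, whereas $\min_SF\le F(x_j)=1$. ∎

## 5. Extensions

An $\alpha$-dominating set contains an $\alpha$-approximate solution for every objective that is a continuous, nondecreasing and positively homogeneous function of the distances. Theorem 5(i) thus extends to center and cent-dian problems, and to ordered median problems with nonnegative weights.

The upper bound $\alpha_p$ also holds for the metrics $d(x,y)=\|M(x-y)\|_p$, where $M$ is any injective linear map. It suffices to apply Theorem 3 to $MA$ and $MS$. For $p=2$ these are the ellipsoidal metrics.

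Two questions are not settled here. The first is the best factor for the $l_p$-metric, $1<p<\infty$, $p\neq2$, in a fixed dimension $n\ge3$, for which we have the upper bound $\min\{\alpha_p,\,3-2/(n-1)\}$. The second is how much can be gained by projecting a set other than $H(A)$, either for a fixed $p$ or over all norms when $n\ge4$ and $m\ge3$.
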